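# SHARP RESIDUAL LOWER BOUNDS AND A DISCREPANCY PRINCIPLE FOR MODIFIED INERTIAL SUBGRADIENT EXTRAGRADIENT ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we bound the accuracy of two algorithms of Ceng for equilibrium problems with fixed point constraints. The bifunction is pseudomonotone, Lipschitz-type continuous and bounded on bounded sets. If the generated step-sizes remain defined and nonnegative, then either the iterates converge to the solution of the problem with the equilibrium constraint deleted, or the scaled residuals have upper limit at least 2. The constant 2 is optimal. For Lipschitz variational inequalities on the whole space, under an explicit bound on the largest step-size, it improves to $R=(\mu(1-\mu))^{-1/2}$, where $\mu$ is the ratio of the two steps. For unconstrained convex quadratic problems, with the same bound, a constant anchor and regular weights, a run that does not hit a solution converges strongly to the regularized solution selected by Morozov's discrepancy principle at level $R$. In particular, the published convergence theorems for these algorithms fail as stated.

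**Keywords.** Subgradient extragradient method; Pseudomonotone equilibrium problem; Step-size rule; Lower bound; Discrepancy principle.

## 1. INTRODUCTION

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $\mathcal H$, and $P_C$ is the metric projection onto $C$. Strong convergence is written $x_n\to x$, and $\operatorname{Fix}(T)$ is the set of fixed points of $T$. A mapping $T$ is nonexpansive if it is 1-Lipschitz. It is quasi-nonexpansive if it has a fixed point and $\|Tx-y\|\le\|x-y\|$ whenever $y\in\operatorname{Fix}(T)$.

The equilibrium problem for a bifunction $\Theta$ asks for a point of
$$\operatorname{EP}(\Theta)=\{x\in C:\Theta(x,y)\ge0,\ \forall y\in C\}.$$
The choice $\Theta(x,y)=\langle Ax,y-x\rangle$ gives the variational inequality problem (VIP) for $A$ on $C$. Korpelevich's extragradient method [1] was carried over to equilibrium problems in [2]. Censor, Gibali and Reich [3] showed that its second step can be taken over a half-space, and Dadashi, Iyiola and Shehu [4] used this idea for pseudomonotone bifunctions.

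Building on [4], Ceng [5] proposed two inertial viscosity algorithms for finding a point of $\Omega=\operatorname{EP}(\Theta)\cap\bigcap_i\operatorname{Fix}(T_i)$. From an extrapolated point $p_n$, they compute $y_n$ with step $\lambda_n$ and $z_n$ with step $\mu\lambda_n$. They then set
$$\lambda_{n+1}=\min\Big\{\delta,\frac{\mu\Theta(y_n,z_n)}{D_n}\Big\},\tag{1.1}$$
where
$$D_n=\Theta(p_n,z_n)-\Theta(p_n,y_n)-c_1\|p_n-y_n\|^2-c_2\|y_n-z_n\|^2+1.$$
Theorems 3.1 and 3.2 of [5] assert strong convergence to the solution of a strongly monotone VIP on $\Omega$. Their proofs take a positive lower bound for $\lambda_n$ from [5, Proposition 2.1]. That proposition asserts the existence of a suitable number, but does not identify it with the value (1.1).

Extragradient-viscosity methods with steps bounded away from zero are well understood; see, e.g., [6]. Very recently, a viscosity iteration with vanishing resolvent parameters was analyzed in [7], under a condition comparing the viscosity weights with the squares of those parameters. The distinction between summable and nonsummable weights is familiar in hierarchical minimization [8], and the relation between anchoring and Tikhonov regularization is discussed in [9]. These works impose conditions on the parameter sequences. In (1.1), the steps are produced by feedback from the iterates, and their size has to be determined.

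In this paper, we determine how accurate this feedback allows the iterates to be. Let $\hat x$ solve the same strongly monotone VIP on $C\cap\bigcap_i\operatorname{Fix}(T_i)$. This point does not depend on $\Theta$. Put
$$R=\frac1{\sqrt{\mu(1-\mu)}}\quad\text{if }\mu\le\tfrac12,\qquad R=2\quad\text{if }\mu>\tfrac12.$$
Under the standing assumptions of Sections 2 and 3, we prove the following.

1. If the steps remain defined and nonnegative, then $x_n\to\hat x$ or $\limsup\|p_n-y_n\|/\lambda_n\ge2$. A strong limit other than $\hat x$ must be a point where $\Theta$ has slope at least $R$. Both constants are optimal for each $\mu<1/2$ (Theorem 3.1 and Example 3.1).

2. For a pseudomonotone $L$-Lipschitz VIP with $C=\mathcal H$, $c_1=c_2=L/2$ and $\delta\le\min\{1/4,1/(2L)\}$, every starting point gives
$$\limsup_{n\to\infty}\|Ax_n\|\ge\min\{\|A\hat x\|,R\}.$$
Thus the algorithms solve no such problem unless $\hat x$ is already a solution (Theorem 3.2).

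3. Suppose in addition that $A$ is the gradient of a convex quadratic function, there are no fixed point constraints, the anchor is constant, and the weights are regular. Unless some $p_n$ is an exact solution, the iterates converge strongly to the regularized solution chosen by Morozov's discrepancy principle [10] at level $R$. Hence the preceding bound is attained (Theorem 3.3).

The proof of the third result borrows two ideas. One is a Volterra-type Lyapunov function, as used by Hsu [11] for the chemostat; here the step-size plays the part of the consumer. The other is the passage to limits of time-shifted interpolations, as in [12].

## 2. PRELIMINARIES

The algorithms evaluate $\Theta$ outside $C$, so we take $\Theta:\mathcal H\times\mathcal H\to\mathbb R$ and require the following.

- (A1) $\Theta(x,x)=0$ for all $x$, and $\Theta(x,y)\ge0$ implies $\Theta(y,x)\le0$ for $x,y\in C$.
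- (A2) Each function $\Theta(x,\cdot)$ is convex.
- (A3) $\Theta$ is bounded on bounded sets.
- (A4) There are $c_1,c_2>0$ such that, for all $x,y,z\in\mathcal H$,
$$\Theta(x,z)\le\Theta(x,y)+\Theta(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2.$$

Condition (A3) follows from joint weak continuity on $\mathcal H\times\mathcal H$. By (A2) and (A3), the functions $\Theta(x,\cdot)$ are Lipschitz on bounded sets, uniformly for bounded $x$. We write $\partial_2\Theta(x,y)$ for the subdifferential of $\Theta(x,\cdot)$ at $y$. The *slope* of $\Theta$ at $\bar x$ is
$$S(\bar x)=\lim_{\epsilon\downarrow0}\ \sup\{\|w\|:w\in\partial_2\Theta(x,y),\ \|x-\bar x\|\le\epsilon,\ \|y-\bar x\|\le\epsilon\}.$$
For a VIP with continuous $A$, we have $S(\bar x)=\|A\bar x\|$. We put $t_+=\max\{t,0\}$, and $K$ denotes a positive constant whose value may change.

**Lemma 2.1** ([13]). *Let $F$ be $\kappa$-Lipschitz and $\eta$-strongly monotone, let $0<\nu<2\eta/\kappa^2$, and put $\tau=1-\sqrt{1-\nu(2\eta-\nu\kappa^2)}$. Then $I-t\nu F$ is $(1-t\tau)$-Lipschitz for $0<t\le1$.*

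**Lemma 2.2** ([14]). *If $T:\mathcal H\to\mathcal H$ is nonexpansive, then $I-T$ is demiclosed at zero: whenever $x_n$ converges weakly to $x$ and $x_n-Tx_n\to0$, we have $Tx=x$.*

**Lemma 2.3** ([13]). *Suppose that $a_n\ge0$ and $a_{n+1}\le(1-s_n)a_n+s_nb_n$, where $s_n\in[0,1]$, $\sum s_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

The next lemma will control the periods during which the step-size is exponentially small.

**Lemma 2.4.** *Let $b>0$ and $0<c\le1$. There is $\vartheta\in[0,1)$ with the following property. If $J$ is a bounded interval, $q:J\to[c,1+b]$ solves $q'=1+b-q$, and $\int_J\log q\le0$, then*
$$b\int_J\Big(q-\frac1q\Big)\le\vartheta\int_J\frac{(q-1)^2}{\min\{q,1\}}.$$

*Proof.* Put $\chi(q)=q-1/q-2\log q$ and $\Lambda(q)=q\log q-q+1$. The function $q$ is nondecreasing; let $q_0\le q_1$ be its limits at the ends of $J$. Since $b=q'+(q-1)$, we have
$$\Lambda(q_1)-\Lambda(q_0)=b\int_J\log q-\int_J(q-1)\log q\le0\tag{2.1}$$
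and
$$b\int_J\Big(q-\frac1q\Big)\le b\int_J\chi(q)=\int_{q_0}^{q_1}\chi(v)\,dv+\int_J(q-1)\chi(q).\tag{2.2}$$

We claim that $\int_{q_0}^{q_1}\chi\le0$. Write $\chi(v)=\Psi(|\log v|)\log v$, where $\Psi(\xi)=2(\xi^{-1}\sinh\xi-1)$ is nonnegative and increasing. The claim is clear if $q_1\le1$ or $q_0=q_1$. Otherwise, (2.1) forces $q_0<1<q_1$.

For $0<\ell<1$, define $\xi_\pm(\ell)>0$ by $\Lambda(e^{\pm\xi_\pm(\ell)})=\ell$. Since $\Lambda(e^{\pm\xi})=\int_0^\xi te^{\pm t}dt$, we have $\xi_+\le\xi_-$. Substituting $\ell=\Lambda(v)$ on each side of 1 and using (2.1), we obtain
$$\int_{q_0}^{q_1}\chi=\int_0^{\Lambda(q_1)}\Psi(\xi_+(\ell))\,d\ell-\int_0^{\Lambda(q_0)}\Psi(\xi_-(\ell))\,d\ell\le0.$$

Finally, $\min\{v,1\}\chi(v)/(v-1)$ extends continuously by 0 at $v=1$. It is less than 1 for $v>1$ because $1-1/v<2\log v$, and for $v<1$ because $1-v+2\log v<0$. Let $\vartheta$ be its maximum on $[c,1+b]$ and apply (2.2). $\square$

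## 3. MAIN RESULTS

The following hypotheses are in force throughout this section.

The mappings $T_1,\dots,T_N$ are nonexpansive on $\mathcal H$, and $T_n$ denotes their cyclic repetition. The mapping $T=T_0$ is quasi-nonexpansive, with $I-T$ demiclosed at zero. The bifunction satisfies (A1)–(A4), and
$$\Omega_0:=C\cap\bigcap_{i=0}^N\operatorname{Fix}(T_i),\qquad \Omega:=\Omega_0\cap\operatorname{EP}(\Theta)\ne\emptyset.$$
The data $F,\nu,\tau$ are as in Lemma 2.1, and $f$ is a $\zeta$-contraction with $\zeta<\tau$. The parameters $\varepsilon_n>0$ and $\beta_n,\gamma_n,\sigma_n\in(0,1)$ satisfy:

- (i) $\beta_n+\gamma_n\le1$, $\beta_n\to0$ and $\sum\beta_n=\infty$;
- (ii) $\{\gamma_n\}$ and $\{\sigma_n\}$ lie in a compact subinterval of $(0,1)$;
- (iii) $\varepsilon_n=o(\beta_n)$.

By Lemma 2.1, the Lipschitz mapping $G=\nu F-f$ is $(\tau-\zeta)$-strongly monotone. We denote by $\hat x$ the unique solution of the VIP for $G$ on the closed convex set $\Omega_0$.

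**Algorithm 3.1** ([5, Algorithms 3.1 and 3.2]). Fix $0<\mu<\delta<\min\{1,\frac1{2c_1},\frac1{2c_2}\}$, $\lambda_1\in(0,\delta]$, $\alpha>0$ and $x_0,x_1\in\mathcal H$.

*Step 1.* Choose $\alpha_n\in[0,\alpha]$ with $\alpha_n\|x_n-x_{n-1}\|\le\varepsilon_n$, and put $p_n=x_n+\alpha_n(x_n-x_{n-1})$.

*Step 2.* Let $y_n$ minimize $\lambda_n\Theta(p_n,\cdot)+\frac12\|\cdot-p_n\|^2$ over $C$.

*Step 3.* Take $w_n\in\partial_2\Theta(p_n,y_n)$ such that
$$C_n=\{z:\langle p_n-\lambda_nw_n-y_n,z-y_n\rangle\le0\}$$
contains $C$. Let $z_n$ minimize $\mu\lambda_n\Theta(y_n,\cdot)+\frac12\|\cdot-p_n\|^2$ over $C_n$.

*Step 4.* Define $\lambda_{n+1}$ by (1.1), and put
$$x_{n+1}=\beta_nf(z_n)+\gamma_nv_n+((1-\gamma_n)I-\beta_n\nu F)\tilde v_n.$$
In the first variant, $v_n=\sigma_np_n+(1-\sigma_n)T_np_n$ and $\tilde v_n=Tz_n$. In the second variant, $v_n=\sigma_np_n+(1-\sigma_n)Tz_n$ and $\tilde v_n=T_np_n$.

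**Remark 3.1.** (i) The optimality condition for $y_n$ supplies a suitable $w_n$. All lemmas and theorems below cover both variants.

(ii) By a *run* we mean an execution in which $D_n\ne0$ and $\lambda_n\ge0$ for all $n$. If $\lambda_n=0$ in a run, then $z_n=y_n=P_Cp_n$, so all later steps vanish too.

We begin with two lemmas that follow the usual analysis of such methods (cf. [5, 6]) and do not use (1.1). Put
$$d_n=\|p_n-y_n\|^2+\|p_n-T_np_n\|^2+\|p_n-Tz_n\|^2.$$

**Lemma 3.1.** *For arbitrary steps $\lambda_n\in[0,\delta]$, the sequences $x_n,p_n,y_n,z_n$ are bounded, and*
$$\|z_n-y_n\|\le\|p_n-y_n\|,\qquad \mu\lambda_n\Theta(y_n,z_n)\le\tfrac14\|p_n-y_n\|^2.\tag{3.1}$$
*There is $c>0$ such that, for each $x\in\Omega_0$,*
$$\|x_{n+1}-x\|^2\le\|x_n-x\|^2-cd_n+2\lambda_n\Theta(y_n,x)_+-2\beta_n\langle Gx_n,x_n-x\rangle+o(\beta_n).\tag{3.2}$$
*Moreover, $\sum_{j\le n}\|p_j-y_j\|=o(n)$, and $d_n\to0$ if $\{x_n\}$ converges strongly.*

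*Proof.* For $x\in C\subset C_n$, the optimality of $z_n$ gives
$$\mu\lambda_n(\Theta(y_n,z_n)-\Theta(y_n,x))\le\langle z_n-p_n,x-z_n\rangle.\tag{3.3}$$
Since $z_n\in C_n$, the subgradient inequality and (A4) give
$$\langle p_n-y_n,z_n-y_n\rangle\le\lambda_n\big(\Theta(y_n,z_n)+c_1\|p_n-y_n\|^2+c_2\|y_n-z_n\|^2\big).$$
We multiply this by $\mu$, combine it with (3.3), and expand both inner products. Dropping the nonpositive terms $-(1-\mu)\|p_n-z_n\|^2$ and $-\mu(1-2\lambda_nc_2)\|y_n-z_n\|^2$ leaves
$$\|z_n-x\|^2\le\|p_n-x\|^2-\mu(1-2\delta c_1)\|p_n-y_n\|^2+2\mu\lambda_n\Theta(y_n,x).\tag{3.4}$$
Taking $x=y_n$ in (3.4) and (3.3) proves (3.1).

For $x\in\Omega$, we have $\Theta(y_n,x)\le0$. Hence $z_n,v_n,\tilde v_n$ are no farther from $x$ than $p_n$ is, and Lemma 2.1 yields
$$\|x_{n+1}-x\|\le(1-(\tau-\zeta)\beta_n)\|x_n-x\|+\beta_n\|Gx\|+\varepsilon_n.$$
Together with (3.4), this proves boundedness.

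Now let $x\in\Omega_0$. The point $s_n=\gamma_nv_n+(1-\gamma_n)\tilde v_n$ is a convex combination of $p_n,T_np_n,Tz_n$ whose weights are bounded away from zero. The identity for the squared norm of a convex combination and (3.4) give, for some $c>0$,
$$\|s_n-x\|^2\le\|p_n-x\|^2-2cd_n+2\lambda_n\Theta(y_n,x)_+.$$
We have $x_{n+1}=s_n+\beta_n(f(z_n)-\nu F\tilde v_n)$. The points $s_n,z_n,\tilde v_n$ lie within $O(\sqrt{d_n})$ of $p_n$, and $p_n-x_n=o(\beta_n)$. Expanding the square and using $K\beta_n\sqrt{d_n}\le cd_n+O(\beta_n^2)$ proves (3.2).

For $x\in\Omega$, (3.2) gives $cd_n\le\|x_n-x\|^2-\|x_{n+1}-x\|^2+K\beta_n$. Thus $d_n\to0$ if $\{x_n\}$ converges. In every case $\sum_{j\le n}d_j=o(n)$, and the Cauchy–Schwarz inequality finishes the proof. $\square$

**Lemma 3.2.** *Let $\lambda_n\in[0,\delta]$ be arbitrary, and put $\Delta_n=d_n+\dots+d_{n-N}$. Let $Q\subset\Omega_0$ be nonempty, closed and convex, and let $x_Q$ solve the VIP for $G$ on $Q$. Suppose that*

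(a) $\sum\lambda_n\Theta(y_n,x_Q)_+<\infty$;

(b) *$Q$ contains the limit of every weakly convergent subsequence $\{x_{n_j}\}$ with $\Delta_{n_j}\to0$.*

*Then $x_n\to x_Q$. Condition (b) always holds for $Q=\Omega_0$.*

*Proof.* For each $\epsilon>0$, there is $K_\epsilon$ such that
$$-\langle Gx_Q,x_n-x_Q\rangle\le\epsilon+K_\epsilon\Delta_n$$
for all large $n$. Otherwise, boundedness and (b) would produce $\tilde x\in Q$ with $\langle Gx_Q,\tilde x-x_Q\rangle\le-\epsilon$. Set
$$\Gamma_n=\|x_n-x_Q\|^2+2\sum_{j\ge n}\lambda_j\Theta(y_j,x_Q)_++\frac c{N+1}\sum_{i=1}^N(N+1-i)d_{n-i}.$$
By (3.2) and strong monotonicity,
$$\Gamma_{n+1}\le\Gamma_n-\frac{c\Delta_n}{N+1}-2(\tau-\zeta)\beta_n\|x_n-x_Q\|^2+2\beta_n(\epsilon+K_\epsilon\Delta_n)+o(\beta_n).$$
Since $\Gamma_n\le\|x_n-x_Q\|^2+c\Delta_n+o(1)$ and $\beta_n\to0$, we eventually have
$$\Gamma_{n+1}\le(1-2(\tau-\zeta)\beta_n)\Gamma_n+3\epsilon\beta_n.$$
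As $\epsilon$ is arbitrary, Lemma 2.3 gives $\Gamma_n\to0$.

For the last assertion, note that $x_{n+1}-x_n=O(\sqrt{d_n}+\beta_n)$. If $\Delta_{n_j}\to0$, then $p_{n_j-i}-x_{n_j}\to0$ for $0\le i\le N$. Hence $x_{n_j}-T_lx_{n_j}\to0$ for $1\le l\le N$. Also, $y_{n_j}-x_{n_j}$, $z_{n_j}-x_{n_j}$ and $z_{n_j}-Tz_{n_j}$ tend to zero. Demiclosedness and the weak closedness of $C$ place the weak limit in $\Omega_0$. $\square$

Our first theorem is the general lower bound.

**Theorem 3.1.** *Every run of Algorithm 3.1 has the following properties.*

(i) *If $\sum\lambda_n<\infty$, then $x_n\to\hat x$.*

(ii) *If $\sum\lambda_n=\infty$, then all steps are positive and*
$$\limsup_{n\to\infty}\frac{\|p_n-y_n\|}{\lambda_n}\ \ge\ \limsup_{n\to\infty}\Big(\prod_{j=1}^n\frac{\|p_j-y_j\|}{\lambda_j}\Big)^{1/n}\ \ge\ 2.$$

(iii) *If $x_n\to\bar x$ and $S(\bar x)<R$, then $\bar x=\hat x$.*

*Proof.* We treat the three assertions in turn.

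*Step 1.* The numbers $\Theta(y_n,\hat x)$ are bounded by (A3). So (i) is Lemma 3.2 with $Q=\Omega_0$.

*Step 2.* Let $\sum\lambda_n=\infty$. All steps are positive by Remark 3.1. By (3.1) and the Lipschitz property of $\Theta(p_n,\cdot)$, there is $K_0>0$ with
$$|D_n-1|\le K_0\|p_n-y_n\|.\tag{3.5}$$
We claim that
$$\frac{\lambda_{n+1}}{\lambda_n}\le(1+K\|p_n-y_n\|)\Big(\frac{\|p_n-y_n\|}{2\lambda_n}\Big)^2.\tag{3.6}$$
If $K_0\|p_n-y_n\|\le1/2$, this follows from (1.1), (3.1) and (3.5) for $K\ge2K_0$. Otherwise it holds for $K\ge32K_0^3$, because $\lambda_n\lambda_{n+1}\le1$.

Taking logarithms in (3.6), summing, and using Lemma 3.1, we obtain
$$\log\lambda_{n+1}\le2\sum_{j=1}^n\log\frac{\|p_j-y_j\|}{2\lambda_j}+o(n).$$
Since the steps are bounded and not summable, the root test gives
$$\limsup_{n\to\infty}\frac{\log\lambda_{n+1}}n=0.\tag{3.7}$$
This proves (ii).

*Step 3.* Let $x_n\to\bar x$ and $S(\bar x)<s<R$. By (i) and Remark 3.1, we may assume that all steps are positive. Lemma 3.1 and (3.5) give $p_n,y_n,z_n\to\bar x$ and $D_n\to1$. For some $w_n'\in\partial_2\Theta(y_n,z_n)$,
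$$y_n=P_{C_n}(p_n-\lambda_nw_n),\qquad z_n=P_{C_n}(p_n-\mu\lambda_nw_n').$$
For large $n$, both subgradients have norm at most $s$. Firm nonexpansiveness of $P_{C_n}$ gives
$$\|z_n-y_n\|^2\le\lambda_n\langle w_n-\mu w_n',z_n-y_n\rangle.$$
Writing $\|z_n-y_n\|=t\lambda_ns$, we deduce that
$$\mu\Theta(y_n,z_n)\le\mu\langle w_n',z_n-y_n\rangle\le\lambda_ns^2\min\{\mu t,\ t-t^2\}\le\lambda_n\frac{s^2}{R^2}.$$
For the last inequality, the minimum is largest at $t=1-\mu$ if $\mu\le1/2$, and at $t=1/2$ otherwise. Hence $\limsup\lambda_{n+1}/\lambda_n<1$, and (i) gives $\bar x=\hat x$. $\square$

**Example 3.1.** The constants 2 and $R$ cannot be increased for any $\mu<1/2$. Let $\mathcal H=\mathbb R$, $C=[0,\infty)$ and $\Theta(x,y)=a(y-x)$, where $a>R$. Take $c_1=c_2=1/2$, $\delta\in(\mu,1)$, all $T_i=I$, $f\equiv1$, $\nu F=I$, $\alpha_n=0$ and $\gamma_n=\sigma_n=1/2$. Then $\Omega=\{0\}$, $\hat x=1$ and $S(0)=a$.

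Put $\lambda_n=1/(n+n_0)$ with $n_0$ large. By the intermediate value theorem, the equation
$$\mu az=\lambda_{n+1}\big(1+az-\tfrac12(z+\mu a\lambda_n)^2-\tfrac12z^2\big)$$
has a positive root $z_n=\lambda_n/(\mu a)+O(\lambda_n^2)$. Define
$$x_n=z_n+\mu a\lambda_n,\qquad \beta_n=\frac{x_{n+1}-(x_n+z_n)/2}{1-z_n}=\frac{\mu a}2\lambda_n+O(\lambda_n^2).$$
For large $n_0$, these weights satisfy the standing conditions.

The inequality $a>R$ is equivalent to $\mu a+1/(\mu a)<a$, so $x_n<a\lambda_n$. Thus $y_n=0$ and $C_n=C$, and the sequences above form a run of the first variant. In this run,
$$x_n\to0\ne\hat x,\qquad \frac{|p_n-y_n|}{\lambda_n}\to\mu a+\frac1{\mu a}.$$
Since every $a>R$ is allowed, (iii) is sharp. The choice $a=1/\mu>R$ gives equality in (ii).

Next, we consider variational inequalities on the whole space, under the condition

> **(P)** $C=\mathcal H$ and $\Theta(x,y)=\langle Ax,y-x\rangle$, where $A$ is pseudomonotone and $L$-Lipschitz; moreover, $c_1=c_2=L/2$ and $\delta\le\min\{\frac14,\frac1{2L}\}$.

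Condition (P) implies (A1)–(A4), as well as $\mu\le1/4$, $2\mu L\le1$ and $R^2\ge16/3$.

**Lemma 3.3.** *Under (P), every execution of Algorithm 3.1 is a run, and*
$$D_n\ge1+\tfrac14\lambda_n\|Ap_n\|^2,\qquad 0\le\lambda_{n+1}\le\tfrac14\lambda_n\|Ap_n\|^2.\tag{3.8}$$
*If $\lambda_n>0$ and $Ap_n\ne0$, then $\lambda_{n+1}>0$ and*
$$\log\frac{\lambda_{n+1}}{\lambda_n}=2\log\frac{\|Ap_n\|}R+O(\lambda_n).\tag{3.9}$$

*Proof.* Assume inductively that $\lambda_n\in[0,\delta]$, and put $a=Ap_n$ and $a'=Ay_n$. Then $C_n=\mathcal H$, $y_n=p_n-\lambda_na$ and $z_n=p_n-\mu\lambda_na'$. Also, $\|a'-a\|\le L\lambda_n\|a\|\le\|a\|/2$. Since $L\lambda_n/2\le1/4$,
$$\begin{aligned}D_n-1&\ge\lambda_n\big(\langle a,a-\mu a'\rangle-\tfrac14\|a\|^2-\tfrac14\|a-\mu a'\|^2\big)\\&=\lambda_n\big(\tfrac12\|a\|^2-\tfrac\mu2\langle a,a'\rangle-\tfrac{\mu^2}4\|a'\|^2\big)\ge\tfrac14\lambda_n\|a\|^2.\end{aligned}$$
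Furthermore, $\mu\Theta(y_n,z_n)=\lambda_n\langle\mu a',a-\mu a'\rangle\le\lambda_n\|a\|^2/4$, and
$$\langle a',a-\mu a'\rangle=(1-\mu)\|a\|^2+(1-2\mu)\langle a,a'-a\rangle-\mu\|a'-a\|^2\ge(\tfrac12-\tfrac\mu4)\|a\|^2.$$
This proves (3.8) and the positivity assertions.

The last display and $D_n=1+O(\lambda_n)$ give (3.9) with the quotient in (1.1) in place of $\lambda_{n+1}$. This quotient is at most $K\lambda_n$. Truncation at $\delta$ therefore occurs only if $\lambda_n\ge\delta/K$, and then it changes the logarithm by a bounded amount, which is $O(\lambda_n)$. $\square$

**Theorem 3.2.** *Assume (P). Then every run satisfies either $x_n\to\hat x$ or*
$$\limsup_{n\to\infty}\Big(\prod_{j=1}^n\|Ap_j\|\Big)^{1/n}=R.\tag{3.10}$$
*Consequently,*
$$L\limsup_{n\to\infty}\operatorname{dist}(x_n,\operatorname{EP}(\Theta))\ \ge\ \limsup_{n\to\infty}\|Ax_n\|\ \ge\ \min\{\|A\hat x\|,R\}.\tag{3.11}$$
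*If all $T_i=I$ and $x_n\to\bar x\ne\hat x$, then $\|A\bar x\|=R$ and $G\bar x+rA\bar x=0$ for some $r>0$.*

*Proof.* Suppose that $x_n\not\to\hat x$. By Theorem 3.1, $\sum\lambda_n=\infty$ and all steps are positive, so $Ap_n\ne0$ by (3.8). The same estimate gives $\lambda_{n+1}\le K\|p_n-y_n\|$. Hence $\sum_{j\le n}\lambda_j=o(n)$ by Lemma 3.1. Summing (3.9) and using (3.7) proves (3.10). Since $p_n-x_n\to0$ and $\operatorname{EP}(\Theta)=A^{-1}(0)$, (3.11) follows.

In the last assertion, (3.10) gives $\|A\bar x\|=R$, and Lemma 3.1 gives $y_n,z_n\to\bar x$. Let $\theta_n=1-\gamma_n$ in the first variant and $\theta_n=\gamma_n(1-\sigma_n)$ in the second. Then
$$x_{n+1}-x_n=-\beta_n(G\bar x+o(1))-\mu\theta_n\lambda_n(A\bar x+o(1)).$$
We sum over blocks of consecutive indices tending to infinity on which $\sum\beta_j\to1$. Since $A\bar x\ne0$, the block sums of $\mu\theta_j\lambda_j$ converge to some $r\ge0$ with $G\bar x+rA\bar x=0$. Finally, $r\ne0$ because $\bar x\ne\hat x$. $\square$

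We now show that (3.11) is attained on convex quadratic problems. Let $Ax=M(x-x^\circ)$, where $M$ is self-adjoint and $0\le M\le LI$. For an anchor $u\in\mathcal H$, consider the regularization path
$$x(r)=(I+rA)^{-1}u,\qquad r\ge0.$$
The residual $\|Ax(r)\|=\|(I+rM)^{-1}Au\|$ is continuous and nonincreasing in $r$. It tends to zero as $r\to\infty$, because $Au\perp\ker M$.

**Theorem 3.3.** *Assume (P) with $A$ as above. Let all $T_i=I$, $f\equiv u$ and $\nu F=I$. Suppose that $\{\beta_n\}$ is nonincreasing and that $\{\gamma_n\}$ and $\{\sigma_n\}$ converge. Then every run with $Ap_n\ne0$ for all $n$ satisfies*
$$x_n\to x(r),\qquad\text{where }\ r=\min\{t\ge0:\|Ax(t)\|\le R\}.$$
*In particular, $\hat x=u$ and $\|Ax_n\|\to\min\{\|Au\|,R\}$.*

The assumption that no $p_n$ is a solution is also made in [5, Remark 3.1]. If it fails, the steps vanish from then on and $x_n\to u$.

*Proof.* After a translation, we may assume that the solution nearest to $u$ is 0. Then $A=M$ and $u\perp\ker M$. The iteration reads
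$$x_{n+1}=\beta_nu+\big((1-\beta_n)I-h_n(M)\big)p_n,\qquad h_n(s)=k_n\lambda_ns(1-\lambda_ns).$$
Here $k_n=\mu(1-\gamma_n-\beta_n)$ in the first variant and $k_n=\mu\gamma_n(1-\sigma_n)$ in the second. In both cases, $0\le k_n\le\mu(1-\beta_n)$ and $k_n\to k>0$. Thus $0\le h_n\le(1-\beta_n)/16$ on $[0,L]$. The proof has five steps.

*Step 1. Reduce the problem to a scalar recursion.*

Define functions on $[0,L]$ by $g_1=1$ and $g_{n+1}=\beta_n+(1-\beta_n-h_n)g_n$. Then $0<g_n\le1$, and
$$\|x_{n+1}-g_{n+1}(M)u\|\le(1-\beta_n)\|x_n-g_n(M)u\|+\varepsilon_n.$$
By Lemma 2.3,
$$x_n-g_n(M)u\to0.\tag{3.12}$$
This settles the case $u=0$, so assume that $u\ne0$.

We have
$$\mu\Theta(y_n,z_n)=\frac{\lambda_n}{R^2}\langle\psi_n(M)Ap_n,Ap_n\rangle,\qquad \psi_n(s)=(1-\lambda_ns)\Big(1+\frac{\mu\lambda_ns}{1-\mu}\Big)\in[0,1].\tag{3.13}$$
Together with (3.8) and $R^2\ge16/3$, this gives
$$\lambda_{n+1}\le\lambda_n\|Ap_n\|^2/R^2,\qquad D_n\ge1+\tfrac43\lambda_{n+1}.\tag{3.14}$$
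Since $(1-h_n)^2\le1-h_n$ and $h_n(s)\ge k_n\lambda_ns/2$,
$$\langle Mx_{n+1},x_{n+1}\rangle\le\langle Mx_n,x_n\rangle-\tfrac12k_n\lambda_n\|Ap_n\|^2+O(\beta_n).$$
Summing and using (3.14), we obtain, for all large $n$ and all $l\ge n$,
$$\sum_{j=n}^l\lambda_j\le K\Big(1+\sum_{j=n}^l\beta_j\Big).\tag{3.15}$$

For large $l$, choose $n$ with $1\le\sum_{j=n}^l\beta_j\le2$. The recursion for $g_n$ gives
$$g_{l+1}\ge\Big(\sum_{j=n}^l\beta_j\Big)\exp\Big(-2\sum_{j=n}^l(\beta_j+h_j)\Big).$$
By (3.15), the functions $g_n$ are therefore bounded away from zero, uniformly on $[0,L]$.

Let $\pi$ be the spectral measure of $M$ at the unit vector $Ax(r)/\|Ax(r)\|$. This vector lies in the range of $M$, so $\pi$ is a probability measure on $(0,L]$ with $\int s^{-1}d\pi<\infty$. Put
$$q_n(s)=(1+rs)g_n(s),\qquad \bar q_n=\int q_n\,d\pi,\qquad \bar s=\int s\,d\pi,\qquad b=r\bar s.$$
All $q_n$ take values in one compact subset of $(0,\infty)$, and $\bar q_n\le1+b$. Moreover,
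$$q_{n+1}=(1-h_n)q_n+\beta_n(1+rs-q_n),\qquad Ap_n=q_n(M)Ax(r)+o(1).\tag{3.16}$$
In particular,
$$\bar q_{n+1}=\bar q_n+\beta_n(1+b-\bar q_n)+O(\lambda_n).\tag{3.17}$$

*Step 2. Establish a Lyapunov inequality.*

Let $\varphi(q)=\frac12(q^2-1)-\log q$, and define
$$V_n=\int\frac{\varphi(q_n)}s\,d\pi,\qquad E_n=\int\frac{(q_n-1)\varphi'(q_n)}s\,d\pi,\qquad W_n=V_n+k\big(\lambda_n+\tfrac12\lambda_n^2\big).$$
These sequences are bounded, and $0\le V_n\le E_n$ by convexity. We claim that
$$W_{n+1}\le W_n+\beta_n\big[r(\bar q_n-1/\bar q_n)-E_n\big]+o(\beta_n+\lambda_n).\tag{3.18}$$

By (3.16) and Taylor's formula,
$$\begin{aligned}V_{n+1}-V_n={}&-\int\frac{\log(1-h_n)}s\,d\pi-\int\frac{h_n(1-h_n/2)}s\,q_n^2\,d\pi\\&+\beta_n\Big[r\int\Big(q_n-\frac1{q_n}\Big)d\pi-E_n\Big]+O(\beta_n^2+\beta_n\lambda_n).\end{aligned}\tag{3.19}$$
Jensen's inequality bounds the bracket by the bracket in (3.18). Since $h_n\le\lambda_ns$, we have $-\log(1-h_n)\le h_n/(1-h_n)\le k_n\lambda_ns$. So the first term on the right of (3.19) is at most $k_n\lambda_n$.

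For the second term, observe that
$$\frac{1-h_n/2}{1+\mu\lambda_ns/(1-\mu)}\ge1-2\mu L\lambda_n\ge1-\lambda_n.$$
Also, (1.1), (3.13), (3.16) and $\|Ax(r)\|\le R$ give
$$\lambda_{n+1}D_n\le\lambda_n\int\psi_nq_n^2\,d\pi+o(\lambda_n).$$
Using (3.14) and $\lambda_n\le1/4$, we conclude that
$$\begin{aligned}\int\frac{h_n(1-h_n/2)}s\,q_n^2\,d\pi&\ge k_n(1-\lambda_n)\lambda_{n+1}\big(1+\tfrac43\lambda_{n+1}\big)-o(\lambda_n)\\&\ge k_n\lambda_{n+1}(1-\lambda_n+\lambda_{n+1})-o(\lambda_n)\\&\ge k_n\big(\lambda_{n+1}+\tfrac12\lambda_{n+1}^2-\tfrac12\lambda_n^2\big)-o(\lambda_n).\end{aligned}$$
Since $k_n\to k$ and $\lambda_{n+1}=O(\lambda_n)$, this proves (3.18).

We also need a lower bound for $E_n$. The square root of $(q-1)\varphi'(q)=(q-1)^2(1+1/q)$ dominates both of the convex functions $q-1$ and $q^{-1/2}-q^{1/2}$. The Cauchy–Schwarz and Jensen inequalities therefore give
$$\bar sE_n\ge\frac{(\bar q_n-1)^2}{\min\{\bar q_n,1\}}.\tag{3.20}$$

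*Step 3. For $r>0$, show that $m_n:=-\beta_n\log\lambda_n$ is bounded.*

All steps are positive by Lemma 3.3, so $m_n$ is finite and positive. Since $r>0$, we have $\|Ax(r)\|=R$, and (3.16) gives $\|Ap_n\|/R\ge\bar q_n-o(1)$. From (3.9) and $\beta_{n+1}\le\beta_n$, we get
$$m_{n+1}\le m_n-\beta_n\big(2\log\bar q_n-O(\lambda_n)-o(1)\big).\tag{3.21}$$
In particular, $m_{n+1}\le m_n+K_1\beta_n$ for some $K_1>0$ and all large $n$.

Choose $t_0$ with $(1+b)(1-e^{-t_0})>1$. Suppose that $n$ is large and $m_n\ge1+K_1(t_0+1)$. Pick $l<n$ with $t_0\le\sum_{j=l}^{n-1}\beta_j\le t_0+1$. For $l\le j\le n$, we have $m_j\ge1$, and so $\lambda_j\le e^{-1/\beta_j}=o(\beta_j)$. By (3.17),
$$\bar q_n\ge(1+b)(1-e^{-t_0})-o(1).$$
Now (3.21) gives $m_{n+1}\le m_n$. Hence $\{m_n\}$ is bounded.

*Step 4. Pass to a limit on the time scale of the anchor.*

Let $n_i\to\infty$ be arbitrary, and put $B_n=\sum_{j<n}\beta_j$. Define step functions by
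$$W^i(t)=W_n\quad\text{when }B_n\le B_{n_i}+t<B_{n+1}.$$
Define $E^i$, $\bar q^{\,i}$ and, if $r>0$, $m^i$ in the same way.

These functions are uniformly bounded. By (3.15), (3.16), (3.18) and (3.21), their positive variations are uniformly bounded on each compact interval, and hence so are their total variations. By Helly's selection theorem, we may assume that they converge pointwise on $\mathbb R$ to bounded functions $W,E,\bar q,m$.

On each compact interval, (3.15) shows that the sums of the errors $o(\beta_n+\lambda_n)$ tend to zero, as do the sums of $\beta_n\lambda_n$. Dominated convergence gives, for all $t<t'$,
$$W(t')-W(t)\le\int_t^{t'}\big[r(\bar q-1/\bar q)-E\big].\tag{3.22}$$
Moreover, $W\ge0$ everywhere, $W\le E$ almost everywhere, and (3.20) holds for $E$ and $\bar q$.

We claim that there are a set $Z\subset\mathbb R$, unbounded in both directions, and a number $\vartheta\in[0,1)$ such that
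$$r\int_t^{t'}(\bar q-1/\bar q)\le\vartheta\int_t^{t'}E\qquad(t,t'\in Z,\ t<t').\tag{3.23}$$
For $r=0$, take $Z=\mathbb R$ and $\vartheta=0$. For $r>0$, (3.21) gives
$$m(t')-m(t)\le-2\int_t^{t'}\log\bar q\qquad(t<t').\tag{3.24}$$
The right limits $m(t+)$ exist, and we put $Z=\{t:m(t+)=0\}$.

Suppose that $t\notin Z$. Choose $t'>t$ close to $t$ with $m(t')>m(t+)/2$. Applying $m_{n+1}\le m_n+K_1\beta_n$ backwards from $t'$, we see that the $m^i$ have a common positive lower bound on a neighborhood of $t$ for large $i$. On this neighborhood, $\lambda_n=o(\beta_n)$. Therefore $\mathbb R\setminus Z$ is open, and (3.17) gives
$$\bar q\,'=1+b-\bar q\quad\text{on }\mathbb R\setminus Z.$$
After time $t_0$ in a component of this open set, we have $\bar q\ge(1+b)(1-e^{-t_0})>1$. Since $m$ is bounded, (3.24) shows that every component is bounded. Thus $Z$ is unbounded in both directions.

For $t\in Z$, (3.24) and $m\ge0$ imply $\int_t^{t'}\log\bar q\le0$ for all $t'>t$. By Lebesgue's differentiation theorem, $\bar q\le1$ almost everywhere on $Z$. So $Z$ makes a nonpositive contribution to the left side of (3.23).

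The left end of each component $J$ of $\mathbb R\setminus Z$ belongs to $Z$, and hence $\int_J\log\bar q\le0$. Lemma 2.4 and (3.20) give
$$r\int_J(\bar q-1/\bar q)\le\frac\vartheta{\bar s}\int_J\frac{(\bar q-1)^2}{\min\{\bar q,1\}}\le\vartheta\int_JE,$$
with $\vartheta<1$ independent of $J$. Summing over the components in $[t,t']$ proves (3.23).

*Step 5. Show that $x_n\to x(r)$.*

By (3.22) and (3.23),
$$(1-\vartheta)\int_t^\infty E\le W(t)\qquad(t\in Z).\tag{3.25}$$
Since $W$ is bounded, $E$ is integrable on $\mathbb R$, and hence so is $W$. By (3.22), $W(t-v)\ge W(t)-Kv$ for $v\ge0$. It follows that
$$W(t)^2\le2K\int_{-\infty}^tW.\tag{3.26}$$
Thus $W(t)\to0$ as $t\to-\infty$, and (3.25) gives $E=0$ almost everywhere. Then $W=0$ almost everywhere, and (3.26) gives $\lim_iW_{n_i}=W(0)=0$.

Since $\{n_i\}$ was arbitrary, $W_n\to0$. As $\varphi(q)\ge(q-1)^2/2$, we obtain $g_n\to(1+rs)^{-1}$ in $\pi$-measure. The spectral measure of $M$ at $u$ is finite and absolutely continuous with respect to $\pi$, because $u\perp\ker M$. Bounded convergence now gives
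$$g_n(M)u\to(I+rM)^{-1}u=x(r),$$
and (3.12) completes the proof. $\square$

**Example 3.2.** Let $C=\mathcal H=\mathbb R$, $\Theta(x,y)=x(y-x)$, $c_1=c_2=1/2$, $\delta=1/4$ and $\mu=1/5$, so that $R=5/2$. Take all $T_i=I$, $\nu F=I$, $f\equiv u>0$, $\alpha_n=0$, $\beta_n=1/(n+1)$, $\gamma_n=\sigma_n=1/2$ and $x_1>0$. All hypotheses of [5, Theorems 3.1 and 3.2] hold, and $\Omega=\{0\}$. The iterates stay positive, so Theorem 3.3 gives
$$x_n\to\min\{u,5/2\}\ne0.$$

**Remark 3.2.** (i) Replacing the constant 1 in $D_n$ by any $\omega>0$ does not remove the obstruction. The substitution $x=\sqrt\omega\,x'$, with bifunction $\omega^{-1}\Theta(\sqrt\omega\,x',\sqrt\omega\,y')$, preserves $c_1,c_2$ and restores (1.1). Theorems 3.1–3.3 then hold with $2\sqrt\omega$ and $R\sqrt\omega$ in place of 2 and $R$. Thus the discrepancy level in Theorem 3.3 can be prescribed.

(ii) Removing the viscosity term does not help either. Assume (P), and consider $p_n=x_n$ and $x_{n+1}=z_n$, with $Ax_1\ne0$. Then (3.8) still holds, and $\|Ax_{n+1}-Ax_n\|\le\lambda_n\|Ax_n\|$, so $Ax_n$ never vanishes. If $\|Ax_n\|\le1/2$ for some $n$, induction gives $\lambda_{j+1}\le\lambda_j/4$ and $\frac23\|Ax_n\|\le\|Ax_j\|\le1$ for all $j\ge n$. Hence $\inf_n\|Ax_n\|>0$.

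(iii) The conclusion of [5] is restored if the steps are kept in an interval $[\underline\lambda,\delta]$ with $\underline\lambda>0$, and $\Theta$ is jointly weakly continuous. In that case $\Omega$ is closed and convex, and
$$\Theta(p_n,y)-\Theta(p_n,y_n)\ge\lambda_n^{-1}\langle p_n-y_n,y-y_n\rangle\qquad(y\in C)$$
verifies condition (b) of Lemma 3.2 for $Q=\Omega$. Condition (a) follows from pseudomonotonicity. This is the standard situation treated in works such as [6].

(iv) For nonlinear or non-self-adjoint $A$, Theorem 3.2 restricts the possible limits, but we do not claim that the iterates converge.
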